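# Forgetting Time of the $l_0$ Norm Constraint Least Mean Square Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Least Mean Square (LMS) filters of length $L$ that receive the same data forget the difference between their initial values in $O(L\log L)$ iterations. This paper asks how long the same takes under the zero-point attraction of $l_0$-LMS and ZA-LMS. For independent Gaussian regressors and a strong attraction, infinitesimal differences still decay in $O(L)$ iterations, and the two filters merge almost surely. Finite differences, however, survive for a time exponential in $L$. If $R$ is the normalized squared strength of the attraction, the forgetting time is $R^{\Theta(L)}$ for every fixed fraction of the largest stable step size, provided the attraction is only slightly concave. When that fraction is below an absolute constant, the time is $R^{(1+o(1))L}$. For ZA-LMS with $Q\ll L$ non-zero coefficients and the recommended attraction, this equals $(L/Q)^{(1/2+o(1))L}$.

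## 1 Introduction

Sparse system identification is often carried out by adding a zero-point attraction to LMS. The best known examples are $l_0$-LMS [2] and ZA-LMS [3]. Su, Jin, Gu and Wang [1] analyzed the mean square deviation (MSD) of these algorithms, derived a rule for the strength of the attraction, and gave conditions under which $l_0$-LMS finally converges faster than LMS.

For LMS, convergence has two meanings that go together. The MSD reaches its steady-state value, and the tap-weights cease to depend on their initial values. The second property makes the filter reproducible from recent data. It also underlies convergence tests that compare two runs on the same samples [4]. The analysis in [1] concerns the first meaning. This paper studies the second, and finds that it behaves very differently.

### 1.1 Main contribution

The first contribution is a lower bound on the forgetting time. The jump of the attraction at the origin turns small differences into larger ones, and the LMS update spreads these over all taps. This cycle is proved to sustain itself for an exponentially long time, although all Lyapunov exponents are negative.

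The second contribution is an upper bound of the same form, which determines the exponent exactly for small step sizes. Neither bound assumes Gaussian tap-weights or uses a diffusion approximation.

### 1.2 Relation to other works

The analyses [1], [5] describe moments of a single filter under Gaussian approximations. The scaling limit of Wang, Mattingly and Lu [6] describes the empirical law of a single filter with a Lipschitz attraction, over $O(L)$ iterations.

The closest rigorous results concern the sensitivity of subgradient methods. Bassily, Feldman, Guzmán and Talwar [7] and Ahn et al. [8] show that non-smoothness can amplify very small perturbations, including perturbations of the initial point [8]. They bound the size of the deviation for worst-case objectives. The present results concern its lifetime, for a standard algorithm on random data.

Exponentially long transients in locally contracting systems are known in physics as *stable chaos* [9], [10]. The idea that discontinuities sustain finite perturbations comes from that literature, and the evidence surveyed in [10] is mainly numerical. I know of no earlier proof, or observation, of this behavior for an adaptive filter.

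Section 2 reviews the algorithms and Section 3 gives the assumptions. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 $l_0$-LMS and ZA-LMS

The unknown system $s\in\mathbb R^L$ has $Q$ non-zero coefficients. Its output is $d_n=x_n^{\rm T}s+v_n$, the error is $e_n=d_n-x_n^{\rm T}w_n$, and the misalignment is $h_n=w_n-s$. The recursion is

$$w_{n+1}=T(w_n)+\mu e_nx_n,\qquad T(t)=t-\rho\,{\rm sgn}(t)(1-\alpha|t|)_+,\tag{1}$$

where $T$ acts on each tap. In the notation of [1], $\rho=2\alpha\kappa$. ZA-LMS is the case $\alpha=0$.

Rescaling makes the input and noise powers equal to one. Define

$$R=\rho^2/\mu^3,\qquad \chi=\rho\alpha/\mu,\qquad R_*=\min\{R,1/\chi\}.\tag{2}$$

Thus $R$ measures the strength of the attraction and $\chi$ its concavity. In the original units, $R=4\alpha^2\kappa^2/(\mu^3P_x^2P_v)$ and $\chi=2\alpha^2\kappa/(\mu P_x)$.

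### 2.2 Previous results

LMS is mean square stable for $\mu<2/(L+2)$. The mean squared distance between two LMS filters with the same data is multiplied by $1-\mu(2-\mu(L+2))$ at each iteration.

Assumption (iii) of [1] is $\chi\ll1$. For large $R$ and bounded bias, the steady-state equations of [1] predict that the variance of a zero tap is smaller than in LMS by a factor of order $R$. Large $R$ is therefore the regime in which the attraction is most useful.

## 3 Preliminaries

### 3.1 Difference of two filters

Let $w_n$ and $w'_n$ follow (1) with the same data. Put $\delta_n=w'_n-w_n$ and $\xi_n=x_n^{\rm T}\delta_n$. The *forgetting time* is

$$\tau=\min\{n:\|\delta_n\|\le L^{-2}\}.$$

Subtracting the two recursions gives

$$\delta_{n+1}=(I+\chi\mu\Theta_n)\delta_n-\mu\xi_nx_n-\rho f_n,\qquad f_n={\rm sgn}(w'_n)-{\rm sgn}(w_n).\tag{3}$$

Here $\Theta_n$ is diagonal, has entries in $[0,1]$, and is determined by $w_n,w'_n$.

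The last term of (3) lies in the lattice $\rho\mathbb Z^L$, which suggests the definitions

$$\phi(y)=\frac{{\rm dist}(y,\rho\mathbb Z^L)}{\rho\sqrt L},\qquad \sigma(y)=\frac{\|y\|}{\rho\sqrt L},\qquad u_n=\mu\sum_{i<n}\xi_ix_i .$$

Write $\phi_n=\phi(\delta_n)$ and $\sigma_n=\sigma(u_n)$. For a set $\mathcal J$ of taps, $\phi_{\mathcal J}$ is defined like $\phi$, with the distance computed on $\mathcal J$ only and the denominator unchanged.

The size of the state is measured by

$$K_n=K_*+\|h_n\|+\sigma(\delta_n),$$

where the constant $K_*\ge1$ is chosen later. Summing (3) shows that, for $n\le1/\mu$,

$$|\phi_{\mathcal J}(\delta_n)-\phi_{\mathcal J}(\delta_0-u_n)|\le\chi\mu\sum_{i<n}\sigma(\delta_i)\le\chi\max_{i\le n}K_i .\tag{4}$$

### 3.2 Basic assumptions

Fix $\gamma\in(0,2)$ and $B\ge1$.

- (i) The variables $x_n\sim N(0,I)$ and $v_n\sim N(0,1)$ are all independent.
- (ii) $\mu=\gamma/L$ and $Q\le L/2$.
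- (iii) $\rho\le B\mu$ and $\|T(s)-s\|\le B\mu$.
- (iv) $R_*$ exceeds a sufficiently large constant.

Under (i), the independence assumption of [1] holds exactly. Assumption (iii) says that the attraction is at most of the order of one LMS update, and that the bias it causes has bounded energy. It implies $R\le B^2L/\gamma$, so (iv) also makes $L$ large.

Constants $c,C>0$ may change from line to line. They, and the constant in (iv), depend only on $\gamma$, $B$ and the fixed parameters $a,\varepsilon$ below.

### 3.3 Tools

Two classical inequalities are used.

- *Šidák's inequality* [11]: a centered Gaussian vector satisfies $P(|Y_i|<t_i\text{ for all }i)\ge\prod_iP(|Y_i|<t_i)$.
- *Riesz's inequality* [12]: non-negative functions on $\mathbb R$ satisfy $\int f_1(f_2*f_3)\le\int f_1^*(f_2^**f_3^*)$, where $f^*$ is the symmetric decreasing rearrangement.

The proofs also use the Chernoff, Bernstein and Gaussian concentration inequalities, and two standard facts [13]. A subset of a ball of radius $r$ in $\mathbb R^M$ has a $t$-net of at most $(1+2r/t)^M$ points. For $M\le L$, the singular values of an $L\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt L$, except with probability $2e^{-t^2/2}$.

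## 4 Performance analysis

### 4.1 Local stability

Let $\Phi_n$ be the Jacobian of $w_0\mapsto w_n$. It is the product of the matrices $I+\chi\mu\,{\rm diag}(1\{\alpha|w_{k,i}|<1\})-\mu x_ix_i^{\rm T}$ for $i<n$.

**Lemma 1.** There is $c_1=c_1(\gamma)>0$, the same for all $\gamma\le1$, such that the following hold with $q=c_1/\mu$.

(a) For all $n$,
$$(E\|h_n\|^q)^{1/q}\le e^{-c\mu n}\|h_0\|+C,\qquad (E\|\delta_n\|^q)^{1/q}\le e^{-c\mu n}\|\delta_0\|+C\rho\sqrt L .$$

(b) With probability at least $1-e^{-L}$, $\|\Phi_n\|\le Ce^{-c\mu n}$ for all $n$.

(c) For $M\le L/100$, one has $\max_{n\le M}\max\{K_n,\sigma_n\}\le\Xi_1\Xi_2K_0$. Here $\Xi_1\ge1$ depends only on $\|x_0\|,\dots,\|x_{M-1}\|$ and satisfies $E\Xi_1^q\le2$. The factor $\Xi_2\ge1$ satisfies $E\Xi_2^{jL}\le C_j^L$ for each fixed $j$. These bounds do not depend on $K_*$.

The proof is in Appendix A. By (b), infinitesimal differences decay on the same time scale as in LMS.

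### 4.2 Lower bound on the forgetting time

**Theorem 1.** There is $a_*(\gamma)\in(0,1]$, equal to $1$ for all $\gamma$ up to an absolute constant $\gamma_0>0$, with the following property. Let $0<a<a_*$, $\|h_0\|\le B$, $t\ge1/R_*$ and $N\ge1$.

(a) If $\|\delta_0\|\le B\rho\sqrt L$, then
$$P\Big(\min_{n\le N}\|\delta_n\|\le t\rho\sqrt L\Big)\le(Ct)^{aL}\big(\phi_0^{-aL}+N\big).$$

(b) If $\rho/\mu\le\|\delta_0\|\le2B$, the same probability is at most $o(1)+N(Ct)^{aL}$ as $L\to\infty$.

Theorem 1 is proved in Appendix D from two lemmas. In both, $M=\lfloor\varepsilon L\rfloor$ for a fixed $\varepsilon\in(0,1/100]$. The first says that $M$ random directions can rarely bring a given vector close to the lattice.

**Lemma 2.** Let $\mathcal E$ be the span of $x_0,\dots,x_{M-1}$. For fixed $y\in\mathbb R^L$ and $|\mathcal J|\ge L/8$, put
$$Z_{\mathcal J}=1\vee\sup_{u\in\mathcal E,\ \sigma(u)\ge L^{-2}}\frac{\min\{\sigma(u),1/\sigma(u)\}}{\phi_{\mathcal J}(y-u)} .$$
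Then $P(Z_{\mathcal J}>\lambda)\le C^L\lambda^{-(|\mathcal J|-M-1)}$ for $\lambda\ge1$.

The second says that the attraction amplifies small differences.

**Lemma 3.** Let $b=100$. For every $\omega>0$, if $K_*$ is large enough and $K_0^b/R_*\le\phi_0\le K_0^{-b}$, then
$$P(\sigma_M\le K_0\phi_0)\le\omega^L .$$

The lemmas are proved in Appendices B and C.

*Remark 1*: The following picture is heuristic. Suppose the two copies of a tap differ by $\phi\rho$, with $\phi\ll1$. When the origin falls between them, they are pushed in opposite directions and their distance becomes about $2\rho$. A zero tap spends a fraction of order $\phi$ of its time in this state, so its mean squared difference is of order $\phi\rho^2$ rather than $\phi^2\rho^2$. Such events occur within one LMS time constant if $\phi\gg1/R$. To merge, the filters must therefore bring all $L$ differences at once into a window of relative width $1/R$.

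### 4.3 Upper bound and the exact exponent

**Theorem 2.** From any initial values, $\delta_n\to0$ almost surely. If $\|h_0\|,\|\delta_0\|\le2B$, then $E\tau\le(CR)^L$.

The proof is in Appendix E. The next two corollaries assume the initial conditions of Theorem 1(b), and are proved in Appendix F.

**Corollary 1.** With probability $1-o(1)$,
$$(cR_*)^{aL}\le\tau\le(CR)^L,$$
and $cL\rho^2\le\|\delta_n\|^2\le CL\rho^2$ for all $CL\log L\le n\le e^L$. If $\gamma\le\gamma_0$, $\chi\le1/R$ and $R\to\infty$, then
$$\frac{\log\tau}{L\log R}\longrightarrow1\quad\text{in probability.}$$

*Remark 2*: In the last case, the factor by which the attraction improves one zero tap is paid back in forgetting time once for every tap. The next corollary applies this to the parameter rule of [1].

**Corollary 2.** Let $Q/L\to0$, and choose the attraction by Corollary 1 and Remark 5 of [1]. Then (iii) holds, and
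$$R\asymp\frac{L}{\sqrt{1+LQ_s}},\qquad Q_s=\sum_{s_k\ne0}(1-\alpha|s_k|)_+^2 .$$
In particular, ZA-LMS with $Q\ge1$ and $\gamma\le\gamma_0$ has $\tau=(L/Q)^{(1/2+o(1))L}$ with probability tending to one.

*Remark 3*: These results do not contradict the fast convergence of the MSD found in [1]. The persistent squared distance, of order $L\rho^2$, is usually far below the MSD. It appears only when two runs are compared with each other.

*Remark 4*: The cause is the jump at the origin. Replace ${\rm sgn}(t)$ by $t/\rho$ on $|t|<\rho$ in the discontinuous part of $T$, as in soft thresholding and truncated gradient [14]. Then $\delta_{n+1}=(A_n-\mu x_nx_n^{\rm T})\delta_n$, with $A_n$ diagonal and $0\le A_n\le(1+\chi\mu)I$. Given the past,
$$E\|\delta_{n+1}\|^2=\|(A_n-\mu I)\delta_n\|^2+\mu^2(L+1)\|\delta_n\|^2\le(1-c\mu)\|\delta_n\|^2 .$$
A change on an interval of length $2\rho$ therefore restores $E\tau=O(L\log L)$.

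## 5 Conclusion

With a strong attraction, $l_0$-LMS and ZA-LMS contract locally but remember their initial values for a time exponential in the filter length. The exponent is determined exactly for $\gamma\le\gamma_0$ and $\chi\le1/R$. Outside this range the two bounds are exponential in $L$ but need not match. The constants have not been optimized, no simulations are reported, and tapped delay line input is not covered.

## Appendix A: Proof of Lemma 1

Let $y_n$ be $\delta_n$ or $h_n$. The vector $h_n$ obeys an equation of the form (3), with $f_n={\rm sgn}(w_n)-{\rm sgn}(s)$ and the additional terms $T(s)-s+\mu v_nx_n$.

Let $\pi_n$ be the projection of $y_n$ onto the cube $[-2\rho,2\rho]^L$. Put $\hat y_n=y_n-\pi_n$ and $r_n=\|\hat y_n\|$. Each non-zero entry of $f_n$ has the sign of the same entry of $y_n$, so $\pi_n-\rho f_n$ lies in the cube. Hence

$$r_{n+1}\le S_n+\chi\mu r_n+\mu\beta,\qquad S_n=\|(I-\mu x_nx_n^{\rm T})\hat y_n+\mu\nu_nx_n\|.\tag{5}$$

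For $\delta_n$, take $\nu_n=-x_n^{\rm T}\pi_n$ and $\beta=2\rho\sqrt L$. For $h_n$, take $\nu_n=v_n-x_n^{\rm T}\pi_n$ and $\beta=B+2$. In both cases $\nu_n$ is conditionally centered Gaussian, with standard deviation at most $\beta$. Inequality (5) also holds for $\hat y_n=\Phi_ny$ with $\nu_n=\beta=0$.

Put $\varpi_n=1$ if $\mu\|x_n\|^2\le1+\gamma/2$, and $\varpi_n=\mu\|x_n\|^2$ otherwise. Write $x_n^{\rm T}\hat y_n=r_nz_n$ with $z_n$ standard normal. Expanding the square gives, with $c\le1/2$,

$$S_n^2\le\begin{cases}r_n^2(1-c\mu z_n^2)+C\mu\nu_n^2,&\varpi_n=1,\\ \varpi_n^2(r_n^2+\mu\nu_n^2),&\varpi_n>1.\end{cases}\tag{6}$$

Let $\bar r=\max\{r_n,A\beta\}$ for a large constant $A$.

On $\{\varpi_n>1\}$, we have $(S_n/\bar r)^q\le\exp(c_1\|x_n\|^2+c_1\nu_n^2/\bar r^2)$. This event has probability at most $e^{-cL}$, with $c$ absolute when $\gamma\le1$. For small $c_1$, Hölder's inequality bounds its contribution to $E(S_n/\bar r)^q$ by $e^{-cL}$. The same argument gives $E\varpi_n^q\le1+e^{-cL}$.

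On $\{\varpi_n=1\}$, we have $(S_n/\bar r)^q\le\exp\big(\tfrac{c_1}{2}(-cz_n^2+C\nu_n^2/\bar r^2)\big)$. Its mean is at most $1-c$ for all large $A$.

Thus the conditional $q$-th moment norm of $S_n$ is at most $(1-c\mu)\bar r$. The other terms of (5) add at most $(\chi+1/A)\mu\bar r$. Therefore $Er_{n+1}^q\le e^{-c}\big(Er_n^q+(A\beta)^q\big)$, and (a) follows.

Applying this to a $1/2$-net of unit vectors $y$ gives $E\|\Phi_n\|^q\le5^L2^qe^{-cn}$. Markov's inequality and a sum over $n$ prove (b).

For (c), let $\Xi_1=\prod_{i<M}\varpi_i$. Iterating (5) and (6) gives
$$r_n\le C\Xi_1\Big(r_0+\beta+\big(\mu\textstyle\sum_{i<M}\nu_i^2\big)^{1/2}\Big),\qquad n\le M.$$
Also $\|u_n\|\le\mu\|X\|(\sum_{i<M}\xi_i^2)^{1/2}$, where $X=[x_0,\dots,x_{M-1}]$. The two sequences $\nu_i/\beta$ and the sequence $\xi_i/\|\delta_i\|$ are each dominated in modulus by independent standard normals. Let $W$ be the sum of their Euclidean norms and $\|X\|$. Then $\Xi_2=C(1+W/\sqrt L)^3$ has the required properties. ∎

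## Appendix B: Proof of Lemma 2

We may assume $\lambda\ge2$. Consider a dyadic shell $\varsigma\le\sigma(u)\le2\varsigma$, and put $t=2\min\{\varsigma,1/\varsigma\}/\lambda\le\varsigma$. If the ratio in the lemma exceeds $\lambda$ on this shell, then $\phi_{\mathcal J}(y-u)\le t$ for some $u$ in it.

Represent $\mathcal E$ as a uniformly random rotation of $\mathbb R^M$. The shell has a $t$-net, in the norm $\sigma$, of at most $(5\varsigma/t)^M$ points. Each net point $u$ is uniform on a sphere $\sigma(u)=r$ with $r\in[\varsigma,2\varsigma]$.

Write $u=r\rho\sqrt L\,G/\|G\|$ with $G$ standard Gaussian. Independently of $u$, the event $\sigma(u-r\rho G)\le t$ has probability at least $ct/\varsigma$. Hence
$$P(\phi_{\mathcal J}(y-u)\le2t)\le C(\varsigma/t)\,P(\phi_{\mathcal J}(y-r\rho G)\le3t).$$

The coordinates $y_k/\rho-rG_k$ modulo one are independent, with densities at most $2/\min\{\varsigma,1\}$. A ball of radius $3t\sqrt L$ in dimension $|\mathcal J|\ge L/8$ has volume at most $(Ct)^{|\mathcal J|}$. The probability for the shell is therefore at most
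$$C^L(\varsigma/t)^{M+1}\big(t/\min\{\varsigma,1\}\big)^{|\mathcal J|}\le C^L\lambda^{M+1-|\mathcal J|}\max\{1,\varsigma\}^{2M+2-|\mathcal J|}.$$
There are $O(\log L)$ shells with $\varsigma\le1$, and the others form a convergent geometric series. ∎

## Appendix C: Proof of Lemma 3

Write $\phi=\phi_0$ and $K=K_0^2$, so that $K^{50}/R_*\le\phi\le K^{-50}$. Define
$$\eta=(\log K)^{-1/4},\qquad\psi=\frac{\rho\phi}{K^3},\qquad m=\Big\lceil\frac{K^{10}\mu^2}{\rho^2}\Big\rceil,\qquad m_1=\Big\lceil\frac{\mu^2}{K\rho^2}\Big\rceil .$$
Since $\mu^2/\rho^2=L/(\gamma R)\ge B^{-2}$, for large $K$ we have
$$K^9\le m\le 2K^{10}L/(\gamma R)\le M/100,\qquad m_1\le m/100 .$$
Below, $\omega_K$ denotes quantities that tend to zero as $K\to\infty$.

### C.1 Reduction to short trials

Let $w_n^0$ be $w_n$ with the entries on the support of $s$ set to zero. The following hold except with probability $\omega_K^L$.

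1. $K_n\le K$ for $n\le M$, by Lemma 1(c).
2. The singular values of $X$ lie in $[\eta\sqrt L,\sqrt L/\eta]$. For the lower bound, use an $\eta^2$-net and $P(\|Xz\|\le2\eta\sqrt L)\le(C\eta)^L$ for unit $z$.
3. $Z_{\mathcal J}\le K$ for all $|\mathcal J|\ge L/8$, by Lemma 2 with $y=\delta_0$.
4. Consider the sequences $\xi_n$, $e_n$ and $x_n^{\rm T}T(w_n^0)$ for $n<M$, divided by their conditional standard deviations. Each has sum of squares at most $KM$, and at most $M/100$ terms of modulus below $\eta$. This holds because each normalized sequence is i.i.d. standard normal.

Assume these statements and $\sigma_M\le K_0\phi$. Statement 2 gives

$$\mu^2\sum_{n<M}\xi_n^2\le K^2\rho^2\phi^2 .\tag{7}$$

Call a time $n$ *ready* if at least $L/8$ taps satisfy

$$|w_{k,n}|\le\mu\sqrt m,\qquad\psi\le|\delta_{k,n}|\le\rho/2 .\tag{8}$$

We check the three inequalities in turn.

**Few differences are below $\psi$.** First, $\sigma_n\ge\phi/K$ for all $n\in[M/2,M]$. Otherwise statement 2 gives $\mu(\sum_{i<n}\xi_i^2)^{1/2}\le\rho\phi/(K\eta)$, and so $\sigma_i\le\phi/(K\eta^2)$ for $i\le n$. By (4), $\|\delta_i\|\ge\rho\sqrt L\,\phi/2$ for these $i$. Statement 4 then gives $\mu(\sum_{i<n}\xi_i^2)^{1/2}\ge c\eta\rho\phi$, a contradiction.

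Also $\sigma_n\le1$ by (7). Statement 3 and (4) now give $\phi_{\mathcal J}(\delta_n)\ge\phi/(2K^2)$ whenever $|\mathcal J|\ge L/8$. So at every $n\in[M/2,M]$, fewer than $L/8$ taps have $|\delta_{k,n}|<\psi$.

**Few differences exceed $\rho/2$.** Suppose that at $M/10$ times, at least $L/8$ taps have $|\delta_{k,n}|>\rho/2$. Statement 4 would make the left side of (7) at least $c\eta^2\rho^2$, which is impossible.

**Most zero taps are near the origin.** From $T(t)^2\le(1+2\chi\mu)t^2-2\rho|t|+\rho^2$,
$$\|w^0_{n+1}\|^2\le(1+2\chi\mu)\|w_n^0\|^2-2\rho\|w_n^0\|_1+L\rho^2+2\mu e_nx_n^{\rm T}T(w_n^0)+\mu^2e_n^2\|x_n\|^2 .$$
Summing and using statements 1, 2 and 4 gives $2\rho\sum_{n<M}\|w^0_n\|_1\le K^4$. A time at which $L/8$ zero taps exceed $\mu\sqrt m$ in modulus contributes at least $K^5\gamma^2/(4L)$. There are at most $M/10$ such times.

There are at least $L/2$ zero taps, so at least $M/4$ times in $[M/2,M-m]$ are ready. Let $t_1$ be the first ready time from $M/2$ on, and $t_{i+1}$ the first from $t_i+m$ on. These are stopping times. At least $\lceil M/(4m)\rceil$ of the *trials* $[t_i,t_i+m)$ lie in $[0,M)$.

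Call a trial *quiet* if $K_n\le K$ throughout it and

$$\mu^2\sum_{n\in\text{trial}}\xi_n^2\le V:=K^3\rho^2\phi^2m/L .\tag{9}$$

By (7), at least half of the first $\lceil M/(4m)\rceil$ trials are quiet. It suffices to show that, given the past, a trial is quiet with probability at most $\omega_K^m$. A union bound over the choice of quiet trials then gives $(4\omega_K)^{M/8}$.

From now on, time is counted from the start of one trial.

### C.2 One tap with a prescribed error sequence

For $e\in\mathbb R^m$, call an index $i$ *typical* if $\eta\le|e_i|\le K^2$. Call $e$ *good* if $\|e\|^2\le K^3m$ and at most $m/50$ indices are atypical.

Fix a good $e$, and consider
$$y_{i+1}=T(y_i)+\mu e_i\zeta_i,\qquad|y_0|\le\mu\sqrt m,$$
with independent standard normal $\zeta_i$. Let $F_n$ be the event that, for some $j<n$, we have $y_j\in(-\psi/2,0)$ and $|y_i|>2\rho$ for all $j<i<n$.

We claim that there is a set $\mathcal N(e)$ of at least $m/4$ times $n<m$, depending only on $e$, for which

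$$P(F_n)\ge c\phi/K^{13}.\tag{10}$$

Call $j\in[m/2,m)$ *regular* if $j-1$ is typical and, for every $i\in(j,m]$, at least half of the indices in $[j,i)$ are typical. The indices failing the second condition can be covered greedily by disjoint intervals that are more than half atypical. So at most $3m/50$ indices are irregular.

Let $\mathcal N(e)$ consist of those $n\in[m/2+m_1,m)$ for which at least half of $[n-m_1,n)$ is regular. Double counting excludes at most $6m/50$ values, so $|\mathcal N(e)|\ge m/4$. Now fix a regular $j$.

**Entering the small interval.** We have $|T(t)|\le\max\{|t|,\rho\}$, and $|t+\mu e_i\zeta_i|$ is stochastically increasing in $|t|$. By induction, $|y_i|$ is stochastically dominated by $\rho+|W_i|$, where $W_i\sim N(y_0,\mu^2\sum_{l<i}e_l^2)$.

For $i=j-1$ this variance lies between $\eta^2\mu^2m/4$ and $K^3\mu^2m$. Hence $|T(y_{j-1})|\le(B+1)\mu$ with probability at least $cK^{-3/2}m^{-1/2}e^{-C/\eta^2}$. From there, the next step lands in $(-\psi/2,0)$ with probability at least $c\psi(K^2\mu)^{-1}e^{-C/\eta^2}$. Since $e^{-C/\eta^2}=K^{-o(1)}$,
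$$P\big(y_j\in(-\psi/2,0)\big)\ge\frac{\psi}{K^4\mu\sqrt m}.$$

**Not returning.** Condition on $y_j$. Let $\nu_i$ be the law of $y_i$ restricted to paths with $|y_l|>2\rho$ for $j<l<i$. Then every Borel set $A$ satisfies

$$\nu_i(A)\le P\big(|N(0,V_i)|\le|A|/2\big),\qquad V_i=\mu^2\sum_{j\le l<i}e_l^2 .\tag{11}$$

This is clear for $i=j+1$. Restricting to $|y|>2\rho$ and applying $T$ preserves the bound, because $T$ is injective there with slope at least one.

It remains to treat convolution of the resulting density $f$ with a centered Gaussian density $g$. Riesz's inequality gives $\int_Af*g\le\int f^*\,(1_A^**g)$. The function $1_A^**g$ is symmetric and decreasing, so it is a mixture of indicators of centered intervals. By the bound already known, replacing $f^*$ with the $N(0,V_i)$ density can only increase the integral. This proves (11) for $i+1$.

Regularity gives $V_i\ge\eta^2\mu^2(i-j)/2$. The probability of visiting $[-2\rho,2\rho]$ at some $i\in(j,j+m_1)$ is therefore at most
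$$\sum_{j<i<j+m_1}\frac{4\rho}{\sqrt{2\pi V_i}}\le\frac{C\rho\sqrt{m_1-1}}{\eta\mu}\le\frac12 .$$

The events defining $F_n$ are disjoint for different $j$. Summing over the regular $j\in[n-m_1,n)$ gives $P(F_n)\ge m_1\psi/(4K^4\mu\sqrt m)$, which proves (10).

### C.3 Return to the filter

Let $\mathcal K$ be the set of taps satisfying (8) at the start of the trial. For $k\in\mathcal K$, let $F_{k,n}$ be the event $F_n$ for the sequence ${\rm sgn}(\delta_{k,0})\,w_{k,i}$. Put $J=L\phi/K^{14}$, so that $J\ge K^{25}m$.

The actual errors depend on the inputs, but this can be handled by a bound on the density. Given the past and $x_i$, the error $e_i$ has density at most one. So the joint density of $(x_i,e_i)_{i<m}$ is at most the standard Gaussian density of $(x_i)_{i<m}$.

Under that Gaussian density, with $e$ fixed, the taps in (1) are independent chains of the type in C.2. By (10) and Chernoff's bound, for $n\in\mathcal N(e)$, fewer than $4J$ of the events $F_{k,n}$ occur with probability at most $e^{-J}$. Integrating over the ball $\|e\|^2\le K^3m$ gives
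$$P\big(e\text{ is good, and fewer than }4J\text{ events }F_{k,n}\text{ occur for some }n\in\mathcal N(e)\big)\le(CK^{3/2})^m\,m\,e^{-J}\le\omega_K^m .$$

Three further events have probability at most $\omega_K^m$ and are discarded:

- $K_n\le K$ throughout the trial, but $e$ is not good.
- More than $m/100$ times have $|\xi_n|<\eta\|\delta_n\|$.
- The following inequality fails for some $z\in\mathbb R^m$:
$$\sum_k\max_{n\le m}\Big(\sum_{i<n}z_ix_{k,i}\Big)^2\le KL\|z\|^2 .\tag{12}$$

The first two are bounded as in statement 4. For the third, the square root of the left side of (12) is a seminorm in $z$. For fixed unit $z$ it is 1-Lipschitz in the inputs, and its mean is at most $2\sqrt L$ by Doob's inequality. Gaussian concentration and a $1/2$-net bound the failure probability by $5^me^{-cKL}$.

Suppose now that the trial is quiet. By (9) and (12), all but $16KLV/\psi^2=16K^{10}m\le J$ taps satisfy
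$$\max_{n\le m}\Big|\mu\sum_{i<n}\xi_ix_{k,i}\Big|\le\psi/4 .$$

Take such a tap in $\mathcal K$, say with $\delta_{k,0}>0$, and put $U=[\psi/2,\rho]$. By induction in (3), $\delta_{k,i}$ stays in $U\cup(U-2\rho)$. Indeed, the terms other than $\rho f_i$ move it by at most $\psi/4+2\chi\mu m\rho\le\psi/2$ in total. Almost surely no tap-weight is exactly zero, so $f_{k,i}\in\{0,2\}$ on $U$ and $f_{k,i}\in\{0,-2\}$ on $U-2\rho$.

If $w_{k,j}\in(-\psi/2,0)$, then $\delta_{k,j+1}\in U-2\rho$, whichever interval contained $\delta_{k,j}$. It can leave $U-2\rho$ only when $w_{k,i}\in(0,2\rho)$. Thus $F_{k,n}$ implies $|\delta_{k,n}|\ge\rho$.

Consequently $\|\delta_n\|^2\ge3J\rho^2$ for all $n\in\mathcal N(e)$, and
$$\mu^2\sum_{n<m}\xi_n^2\ge c\mu^2\eta^2mJ\rho^2\ge c\eta^2K^{-14}\phi\,\rho^2m/L>V,$$
because $\phi\le K^{-50}$. This contradicts (9). ∎

## Appendix D: Proof of Theorem 1

**Part (a).** Let $a_*=\min\{1,c_1/(2b\gamma)\}$ and $p=aL$, so that $2bp\le q$. Choose $\varepsilon\le1/100$ with $(1+2\varepsilon)a\le1-2\varepsilon$. Define
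$$\Psi_n=\big(\phi_nK_n^{-b}+1/R_*\big)^{-1}.$$

Consider one block of $M$ iterations with $\Psi_0\le R_*/2$. Then $\phi_0\ge K_0^b/R_*$ and $K_0^b/\phi_0\le2\Psi_0$.

Let $Z$ be the variable of Lemma 2 for $y=\delta_0$ and the set of all taps. Put $\Xi=\Xi_1\Xi_2$ and $H=2Z\Xi^{b+1}$. The variable $Z$ depends on the directions of the inputs and $\Xi_1$ on their norms, so they are independent. Lemmas 1(c) and 2 give $E(Z\Xi_1^{b+1})^{(1+2\varepsilon)p}\le C^L$. By Hölder's inequality,

$$EH^{(1+\varepsilon)p}\le C^L,\tag{13}$$

with $C$ independent of $K_*$.

For $n\le M$, (4) and $\chi\le1/R_*$ give
$$\Psi_n^{-1}\ge(\Xi K_0)^{-b}(\phi_n+\chi\Xi K_0)\ge(\Xi K_0)^{-b}\phi(\delta_0-u_n).$$
If $\sigma_n\le\phi_0/2$, then $\phi(\delta_0-u_n)\ge\phi_0/2$. Otherwise $\phi(\delta_0-u_n)\ge\min\{\sigma_n,1/(\Xi K_0)\}/Z$. In both cases

$$\Psi_n\le HK_0^b\max\Big\{\frac1{\phi_0\vee\sigma_n},\,K_0\Big\}.\tag{14}$$

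If $\phi_0>K_0^{-b}$, then (14) gives $\Psi_M\le HK_0^{2b}$. Otherwise Lemma 3 applies. In that case $\Psi_M\le2H\Psi_0$ always, and $\Psi_M\le2H\Psi_0/K_*$ except with probability $\omega^L$. By (13),
$$E\Psi_M^p\le C^L\big(K_*^{-p}+\omega^{\varepsilon L/2}\big)\Psi_0^p .$$
Choose $\omega$ small and then $K_*$ large. From now on constants may depend on $K_*$. The two cases combine to give

$$E\Psi_M^p\le\tfrac12\Psi_0^p+C^LK_0^{2bp}.\tag{15}$$

Apply this to successive blocks. Let
$$A_j=E\big[\Psi_{jM}^p;\ \Psi_{iM}\le R_*/2\text{ for all }i\le j\big].$$
Lemma 1(a) gives $EK_n^{2bp}\le C^L$ for all $n$. Hence $A_j\le2^{-j}\Psi_0^p+C^L$.

By (14), the maximum of $\Psi$ over a block is at most $H(2\Psi_0+K_0^{2b})$, with the values taken at the start of that block. Let $\lambda\le R_*/2$, and apply Markov's inequality to the first block in which $\Psi$ reaches $\lambda$. This gives
$$P\Big(\max_{n\le N}\Psi_n\ge\lambda\Big)\le C^L\lambda^{-p}(\Psi_0^p+N),$$
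which is trivial if $\Psi_0\ge\lambda$.

Finally, $\Psi_0\le C/\phi_0$. The event $\|\delta_n\|\le t\rho\sqrt L$ implies $\phi_n\le t$, and so $\Psi_n\ge1/(2t)$. This proves (a).

**Part (b).** Let $n_1$ be the first time that $\sigma(\delta_n)\le C_1$, where $C_1$ is a large constant. All statements below hold with probability $1-o(1)$. By Lemma 1(a), $n_1\le L^2$ and $\|h_{n_1}\|\le C$. It suffices to prove $\phi_{n_1}\ge c$ and then apply (a) at the stopping time $n_1$.

Put $y_i=\mu\|\delta_i\|/\rho$ and $\xi_i=\|\delta_i\|z_i$. For all $i\le L^2$ we have $|z_i|\le\log L$ and $\|x_i\|\le2\sqrt L$. So (3) gives
$$y_{i+1}\ge(1-L^{-1/3})y_i-4L^{-1/2}.$$

Since $y_0\ge1$, there is a largest $n_0$ with $S=\sum_{n_0\le i<n_1}y_i^2\ge1$. Every $y_i$ in this sum is at most $L^{-1/12}$. Otherwise the next $\lfloor L^{1/3}/2\rfloor$ values would exceed $L^{-1/12}/4$. They would then precede $n_1$ and contradict the maximality of $n_0$.

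Hence $S\le2$. Since $y_i>C_1\gamma/\sqrt L$ before $n_1$, we also have $n_1-n_0\le M:=\lfloor L/100\rfloor$.

Consider the martingale $\sum y_i^21\{y_i\le L^{-1/12}\}(z_i^2-1)$, started at a fixed time and stopped before $\sum y_i^2$ exceeds $2$. By Bernstein's inequality it stays within $1/2$ of zero, except with probability $2e^{-cL^{1/6}}$. A union bound over starting times gives
$$\rho^2/2\le\mu^2\sum_{n_0\le i<n_1}\xi_i^2\le3\rho^2 .$$

For every starting time up to $L^2$, the next $M$ inputs have singular values in $[\sqrt L/2,2\sqrt L]$, and the variable $Z$ of Lemma 2 is at most $C$. So $u=\mu\sum_{n_0\le i<n_1}\xi_ix_i$ satisfies $1/3\le\sigma(u)\le4$ and $\phi(\delta_{n_0}-u)\ge c$. The first bound in (4) is at most $\chi\sqrt{MS/L}\le\chi$. Therefore $\phi_{n_1}\ge c/2$. ∎

## Appendix E: Proof of Theorem 2

The proof finds a large set of initial values on which the whole future of the filter is affine. It then shows that two samples can place both filters in this set.

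### E.1 Occupation of short intervals

In E.1 and E.2, $w_0$ is random and independent of the data. It satisfies $\|h_0\|\le C$, and each of its entries has density at most $1/\mu$. For $L\le N\le L^2$, put
$$O_k(\ell)=\sup_{|I|=\ell}\sum_{n<N}P(w_{k,n}\in I),$$
where $I$ ranges over intervals. We show that

$$\sum_kO_k(\ell)\le CLN\ell\rho/\mu^2\qquad\text{for }\ell\ge L^{-18}.\tag{16}$$

By Lemma 1(a), the event $\mathcal H_n=\{\|h_n\|\le C\}$ has probability at least $1-e^{-L}$ for a suitable $C$.

The scale $\ell=\mu$ is handled by a discrete form of Tanaka's formula. Given the past and $x_n$, the variable $w_{k,n+1}-y$ is Gaussian with standard deviation $\mu|x_{k,n}|$. If $|w_{k,n}-y|\le\mu$ and $\mathcal H_n$ holds, then with probability at least $c$ its mean is $O(\mu)$ and $|x_{k,n}|\ge1$. In that case Jensen's inequality is strict by $c\mu$. So, given the past,
$$E|w_{k,n+1}-y|\ge|w_{k,n}-y|-\rho-\mu|h_{k,n}|+c\mu\,1\{|w_{k,n}-y|\le\mu,\ \mathcal H_n\}.$$
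Sum over $n$, take the supremum over $y$, and sum over $k$. Since $E\|h_n\|_1\le C\sqrt L$ and $\rho\ge\mu^{3/2}$, this gives (16) for $\ell=\mu$.

On $\mathcal H_n$, the conditional covariance of $(e_n,x_{k,n})$ has eigenvalues in $[c,C]$. The conditional density of $e_nx_{k,n}$ is therefore bounded by the fixed function $C(1+\log_+(1/|t|))e^{-c|t|}$. Split this function into one part with integral at most $1/4$ and another bounded by $Ce^{-c|t|}$.

Apart from the point zero, the preimage of an interval under $T$ is covered by two intervals of the same length. Treating the two parts separately gives
$$O_k(\ell)\le\ell/\mu+Ne^{-L}+\tfrac12O_k(\ell)+C(\ell/\mu)O_k(\mu),$$
and (16) follows.

### E.2 A large affine region

Let $d_{k,n}$ be the distance from $w_{k,n}$ to the break points $0,\pm1/\alpha$ of $T$. Define the symmetric convex set
$$\mathcal S=\{y:|(\Phi_ny)_k|<d_{k,n}\text{ for all }k\text{ and all }n\ge0\}.$$
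By induction, for $y\in\mathcal S$ the filter started at $w_0+y$ equals $w_n+\Phi_ny$ at all times.

Conditioning on the input gives $P(w_{k,n}\in I)\le C(|I|/\mu)^{1/2}$. Together with Lemma 1(b), this shows that with probability at least $3/4$,

$$d_{k,n}\ge L^{-10}(n+1)^{-4},\qquad\|\Phi_n\|\le Ce^{-c\mu n}\qquad\text{for all }k,n.\tag{17}$$

On this event, $\mathcal S$ contains the ball of radius $L^{-15}$.

Let $Y\sim N(0,(\rho/R)^2I)$ be independent of everything else, and put $b_n=C(\rho/R)e^{-c\mu n}$. The function $\Lambda(t)=-\log P(|N(0,1)|<t)$ is decreasing and integrable on $(0,\infty)$. On (17), Šidák's inequality gives
$$-\log P_Y(Y\in\mathcal S)\le\sum_{k,n}\Lambda(d_{k,n}/b_n).$$

On (17), the terms with $n\ge L^2$ sum to at most one, and the other terms have $d_{k,n}\ge L^{-18}$. Consider the terms with $(j-1)L\le n<jL$, where $j\le L$. By (16) and integration by parts, their expected sum on (17) is at most
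$$CjL^2\frac{\rho}{\mu^2}\,b_{(j-1)L}\int_0^\infty\Lambda\le CLje^{-cj}.$$
Here we used $\rho^2/(R\mu^2)=\mu$.

By Markov's inequality, with probability at least $1/2$, both (17) and $P_Y(Y\in\mathcal S)\ge e^{-CL}$ hold. Discarding the Gaussian tail and bounding the Gaussian density by its maximum then gives

$${\rm vol}(\mathcal S_0)\ge(c\rho/R)^L,\qquad\mathcal S_0=\mathcal S\cap\{\|y\|\le C\rho\sqrt L/R\}.\tag{18}$$

### E.3 Two favorable samples

Suppose $\|h_0\|+\sigma(\delta_0)\le C$.

**The first sample makes the signs agree.** Let $\tilde\delta=T(w'_0)-T(w_0)$ and $y=\mu e_0x_0$. For a large constant $A$, consider the box on which

- $e_0\in[A,A+1]$,
- each $y_k$ has the sign of $T(w_{k,0})$, taken positive if that value is zero, and
- $|y_k|-2|\tilde\delta_k|\in[\mu,2\mu]$ for each $k$.

On this box $\|x_0\|\le C\sqrt L/A$, and $(y,e_0)$ has density at least $(c/\mu)^L$. Its law therefore dominates $c^L$ times the uniform law on the box, and we work under that uniform law.

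We have $|\xi_0|/e_0\le C\rho/(\mu A^2)\le1/2$, and
$$w_1=T(w_0)+y,\qquad w'_1=T(w_0)+\tilde\delta+(1-\xi_0/e_0)y .$$
Hence $f_1=0$ and $\|\delta_1\|\le C\rho\sqrt L$. If $\delta_1=0$ the filters have merged, so assume $\delta_1\ne0$.

The vector $W=T(w_1)$ meets the conditions of E.1. Apply E.2 to an auxiliary filter started from $W$ at time $2$. Its set $\mathcal S$ does not depend on $(x_1,v_1)$. Condition on all other data, and assume (17) and (18).

**The second sample nearly cancels the difference.** By (3), $\delta_2=(I+\chi\mu\Theta_1)\delta_1-u$, where $u=\mu(x_1^{\rm T}\delta_1)x_1$. The map $x_1\mapsto u$ is two-to-one, with Jacobian $2(\mu|\xi_1|)^L$. So on the half-space $u^{\rm T}\delta_1>0$, the density of $u$ is
$$(2\pi\mu\,u^{\rm T}\delta_1)^{-L/2}\exp\Big(-\frac{\|u\|^2}{2\mu\,u^{\rm T}\delta_1}\Big).$$
Where $\|u-\delta_1\|\le\|\delta_1\|/2$, this density is at least $(c\sqrt L/\|\delta_1\|)^L$, and $\|x_1\|\le C\sqrt L$.

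Put $t=c\,\sigma(\delta_1)$, with $c$ so small that $t\le1/2$ and $t\mathcal S_0$ lies in the ball of radius $\|\delta_1\|/4$. By (18),
$$P(\delta_2\in t\mathcal S_0)\ge(c/R)^L .$$

Given such an $x_1$, the noise $v_1$ makes $|e_1|\le L^{-16}$ with probability at least $c^L$. Then $w_2-W=\mu e_1x_1$ lies in $\mathcal S/2$. By convexity, $w_2$ and $w'_2$ both lie in $W+\mathcal S$. Thus $\delta_{n+2}=\Phi_n\delta_2$ for all $n$.

In summary, with probability at least $p_0=(c/R)^L$, we have $\delta_n\to0$ and $\tau\le L^2$.

### E.4 Repetition

Observe $V=\|h\|+\sigma(\delta)$ at multiples of $L^2$. By Lemma 1(a), the conditional mean of its next value is at most $V/2+C_2$. Apply E.3 on the set $\{V\le2C_2+2\}$.

Consider the quantity $V+(C_2+1)/p_0$, set to zero once $\tau$ has occurred. Before $\tau$, its conditional mean decreases by at least one per observation. Hence
$$E\tau\le L^2\big(V_0+(C_2+1)/p_0\big)\le(CR)^L .$$

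The same set is reached almost surely from every state. So the conditional probability of $\delta_n\to0$ is always at least $p_0$. By Lévy's zero-one law, this event has probability one. ∎

## Appendix F: Proof of the corollaries

For Corollary 1, assumption (iii) gives $\rho\sqrt L/R_*\ge\mu^2\sqrt L/B>L^{-2}$. Theorem 1(b) with $t=1/R_*$ gives the lower bound on $\tau$. Theorem 2 and Markov's inequality give the upper bound.

The bounds on $\|\delta_n\|$ follow from Theorem 1(b) with a small constant $t$, and from Lemma 1(a) with a union bound. For the limit, $R_*=R$ and $a$ may be any number below one.

For Corollary 2, use the constants $\beta_i$ and $\eta_1$ of [1], where $G(s)=4\alpha^2Q_s$. The parameter rule is
$$\kappa_{\rm opt}^2=\frac{\beta_3}{2}\Big(\frac{\beta_1}{\sqrt{\beta_1^2-\beta_2^2}}-1\Big).$$
The expressions in Appendices A and D of [1] give
$$\beta_3\asymp\mu^3/\alpha^2,\qquad\beta_1\asymp\eta_1L\alpha^2,\qquad\beta_1^2-\beta_2^2\asymp\eta_1^2\alpha^4(1+LQ_s).$$
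This yields the stated order of $R$, also in the limit $\alpha\to0$.

Assumption (iii) holds because $\rho^2/\mu^2=\mu R\le C$ and $\|T(s)-s\|^2/\mu^2=\mu RQ_s\le C$. For ZA-LMS, $\chi=0$ and $Q_s=Q$. So $R\asymp\sqrt{L/Q}$, and Corollary 1 applies. ∎

## References

[1] G. Su, J. Jin, Y. Gu and J. Wang, "Performance analysis of $l_0$ norm constraint least mean square algorithm," *IEEE Trans. Signal Process.* 60(5), 2223–2235, 2012.

[2] Y. Gu, J. Jin and S. Mei, "$l_0$ norm constraint LMS algorithm for sparse system identification," *IEEE Signal Process. Lett.* 16(9), 2009.

[3] Y. Chen, Y. Gu and A. O. Hero, "Sparse LMS for system identification," *ICASSP*, 2009.

[4] X. Li and Q. Xie, "Coupling-based convergence diagnostic and stepsize scheme for stochastic gradient descent," *AAAI*, 2025.

[5] J. Chen, C. Richard, Y. Song and D. Brie, "Transient performance analysis of zero-attracting LMS," arXiv:1608.07046.

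[6] C. Wang, J. Mattingly and Y. M. Lu, "Scaling limit: exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA," arXiv:1712.04332.

[7] R. Bassily, V. Feldman, C. Guzmán and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," arXiv:2006.06914.

[8] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. I. Shamir, "Reproducibility in optimization: theoretical framework and limits," arXiv:2202.04598.

[9] J. P. Crutchfield and K. Kaneko, "Are attractors relevant to turbulence?" *Phys. Rev. Lett.* 60, 2715, 1988.

[10] A. Politi and A. Torcini, "Stable chaos," arXiv:0902.2545.

[11] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.* 62, 626–633, 1967.

[12] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., AMS, 2001, Chapter 3.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

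[14] J. Langford, L. Li and T. Zhang, "Sparse online learning via truncated gradient," *J. Mach. Learn. Res.* 10, 777–801, 2009.
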